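# A Short Proof of NP-Hardness for the L1-Budgeted Opinion Susceptibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the L1-budgeted Opinion Susceptibility Problem, the agents' resistances to persuasion may be changed by a bounded total amount, and the goal is to minimize the sum of the equilibrium opinions. Lee, and Chan and Lee, proved this problem NP-hard by constructing networks on which some optimal solution is integral. This paper gives a short proof that needs no such integrality result. For a simple network built from a vertex cover instance, adding up the equilibrium equations expresses the objective as a threshold plus nonnegative terms. These terms can all vanish only if the fully resistant agents form a vertex cover. The proof shows that the problem is strongly NP-hard. Together with the known hardness of approximating vertex cover, the same identity also rules out a polynomial-time approximation scheme unless P = NP.

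## 1 Introduction

The Opinion Susceptibility Problem concerns how far the opinions in a network can be moved by making its members easier or harder to persuade. This paper revisits the hardness of the variant in which the cost of an intervention is its L1-norm.

### 1.1 Background

Building on the models of DeGroot [1] and Friedkin and Johnsen [2], Abebe et al. [3] introduced the problem and proved it NP-hard when the number of modified agents is limited. This is the *L0-budgeted variant*. Chan et al. [4] solved the unbudgeted variant by local search.

The NP-hardness of the *L1-budgeted variant* is the main theorem of Lee's report [5, Theorem 3.15] and of the paper by Chan and Lee [6]. The two works share one proof, which is the only earlier proof known to us. It reduces from vertex cover on regular graphs, and its main difficulty is that an L1-budget can be split fractionally among many agents. To handle this, the input graph is added to a complete graph with a very small weight. The Hessian of the objective is computed, the complete graph is analysed by the Sherman–Morrison formula, and the perturbation is controlled by bounds on inverses of M-matrices. In [5], twelve lemmas lead to the conclusion that some optimal solution is integral.

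Chan and Lee also give a much simpler warm-up reduction for the L0-budgeted variant, in which one stubborn agent is joined to every vertex of the input graph [6, Section 3.1]. They set it aside for the L1-budget because fractional solutions can beat all integral ones on that network [6, Section 3.2]. Similar reductions, in which an uncovered edge adds a surplus to a one-step bound, are known for choosing a subset of states of a random walk [7][8].

### 1.2 Objectives

This paper aims to show that the warm-up network already suffices for the L1-budget. The network, the threshold and the forward direction are those of [6, Section 3.1], with the weights adjusted so that the graph need not be regular.

The contribution is the backward direction. A reduction does not have to describe the optimal solutions of every instance. It only has to extract a vertex cover from a solution that meets the threshold, and one identity does this for all feasible solutions, fractional or not. The only outside result used in the proof is the NP-hardness of vertex cover.

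A secondary aim concerns hardness of approximation, which is posed as future work in [5]. The earlier reduction gives an additive gap that is exponentially small for graphs of fixed degree [6, Corollary 3.7]. The present one excludes approximation within some constant factor greater than 1, unless P = NP.

### 1.3 Outline

Section 2 defines the model and the problem. Section 3 contains the whole proof of NP-hardness. Section 4 derives the consequence for approximation, and Section 5 concludes.

## 2 Preliminaries

This section fixes the notation, which follows [5].

### 2.1 Opinion dynamics model

Each agent $i$ in a finite set has an innate opinion $s_i\in[0,1]$ and a resistance $\alpha_i\in[0,1]$. The influence of agent $j$ on agent $i$ is the entry $P_{ij}$ of a row-stochastic interaction matrix $P$. With $A:=\mathrm{Diag}(\alpha)$, the opinions evolve by

$$z^{(0)}=s,\qquad z^{(t+1)}=As+(I-A)Pz^{(t)}.$$

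The equilibrium opinion vector is $z:=\lim_{t\to\infty}z^{(t)}$. Its existence will be checked for the instances used below.

### 2.2 The L1-budgeted problem and vertex cover

**Definition 2.1** (L1-Budgeted Opinion Susceptibility Problem). The input consists of $s$, $P$, bounds and initial resistances $0\le l_i\le\alpha_i^{(0)}\le u_i\le1$, and a budget $b>0$. A vector $\alpha$ is *feasible* if $l_i\le\alpha_i\le u_i$ for all $i$ and $\|\alpha-\alpha^{(0)}\|_1\le b$. The task is to minimize

$$f(\alpha):=\mathbf 1^Tz$$

over the feasible vectors. The decision version asks whether some feasible $\alpha$ satisfies $f(\alpha)\le\theta$, for a given threshold $\theta$.

**Definition 2.2** (Vertex Cover Problem). The input is a simple graph $H=([n],E)$, where $[n]:=\{1,\dots,n\}$, and an integer $b$. The question is whether some set of at most $b$ vertices meets every edge.

The vertex cover problem is NP-hard [9]. After deleting isolated vertices and discarding trivial instances, we may assume that $H$ has no isolated vertex and that $1\le b\le n$. Write $N(i)$ for the set of neighbours of $i$ in $H$.

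## 3 NP-hardness of the L1-Budgeted Problem

This section describes the network, records its equilibrium equations, and then proves the theorem. The network has a parameter $c\in(0,1)$. The theorem uses $c=\frac12$, and other values appear only in Remark 3.5.

**Definition 3.1** (Instance associated with $H$ and $b$). The agents are $\{0\}\cup[n]$, and the budget is $b$. Agent 0 has $s_0=\alpha_0^{(0)}=l_0=u_0=1$. Each $i\in[n]$ has $s_i=\alpha_i^{(0)}=l_i=0$ and $u_i=1$. For $i\in[n]$, set

$$P_{0i}=\frac1n,\qquad P_{i0}=c,\qquad P_{ij}=\frac{1-c}{|N(i)|}\quad\text{for } j\in N(i).$$

All other entries of $P$ are zero.

The matrix $P$ is row-stochastic. A vector $\alpha\in[0,1]^{n+1}$ is feasible exactly when $\alpha_0=1$ and $\sum_{i\in[n]}\alpha_i\le b$. The following lemma checks that the dynamics converge.

**Lemma 3.2** (Equilibrium equations). *For every feasible $\alpha$ in Definition 3.1, the equilibrium $z$ exists and is nonnegative. Moreover, $z_0=1$ and*

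$$z_i=(1-\alpha_i)\Big(c+\sum_{j\in N(i)}P_{ij}z_j\Big)\qquad\text{for all } i\in[n].\tag{1}$$

*Proof.* Since $\alpha_0=s_0=1$, agent 0 has opinion 1 at all times. The other opinions are therefore updated by the right-hand side of (1). This map sends $[0,1]^n$ into itself. It is a contraction in the maximum norm, because $\sum_{j\in N(i)}P_{ij}=1-c<1$. Hence its iterates converge to its unique fixed point in $[0,1]^n$. ∎

The main theorem now follows by adding up these equations.

**Theorem 3.3.** *The L1-budgeted Opinion Susceptibility Problem is NP-hard, even in the strong sense.*

*Proof.* We reduce from the vertex cover problem.

**Reduction Construction.** Given $H$ and $b$, take the instance of Definition 3.1 with $c=\frac12$, and set $\theta:=1+c(n-b)$. The construction takes polynomial time, and every number in it is a fraction whose numerator and denominator are at most $2n$. It remains to show that $H$ has a vertex cover of size at most $b$ if and only if some feasible $\alpha$ has $f(\alpha)\le\theta$.

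Summing (1) over $i\in[n]$ and adding $z_0=1$ gives, for every feasible $\alpha$,

$$f(\alpha)-\theta\;=\;c\Big(b-\sum_{i\in[n]}\alpha_i\Big)\;+\;\sum_{i\in[n]}\sum_{j\in N(i)}P_{ij}\,(1-\alpha_i)\,z_j.\tag{2}$$

The first term on the right is nonnegative, and so is every term of the double sum.

**Forward Direction.** Suppose $H$ has a vertex cover of size at most $b$, and enlarge it to a cover $T$ of size exactly $b$. Put $\alpha_i=1$ on $T\cup\{0\}$ and $\alpha_i=0$ elsewhere. Then $\alpha$ is feasible, and the first term of (2) is zero. In each term of the double sum, either $i\in T$, so that $1-\alpha_i=0$, or $j\in T$, so that $z_j=0$ by (1). Hence $f(\alpha)=\theta$.

**Backward Direction.** Suppose $\alpha$ is feasible and $f(\alpha)\le\theta$. Then every term on the right of (2) vanishes. For each edge $\{i,j\}$ we have $P_{ij}>0$, so $\alpha_i=1$ or $z_j=0$. In the second case $\alpha_j=1$, because $z_j\ge c(1-\alpha_j)$ by (1). Therefore

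$$T:=\{i\in[n]:\alpha_i=1\}$$

is a vertex cover, and $|T|\le\sum_{i\in[n]}\alpha_i\le b$. ∎

The next two remarks compare this proof with the earlier one.

**Remark 3.4** (Fractional optima are harmless). Let $H$ consist of two disjoint edges, with $b=1$ and $c=\frac12$. Giving the whole budget to one vertex yields $f=\frac72$. Giving half of it to one endpoint of each edge yields opinions $\frac37$ and $\frac57$ on each edge, so $f=\frac{23}7<\frac72$. Thus the integrality property used in [5][6] fails on this network. The reduction is unaffected, since by the backward direction every feasible value exceeds $\theta=\frac52$.

**Remark 3.5** (Restricted instances). The agents, innate opinions, initial resistances and bounds are the same as in [5][6], and $P$ is again irreducible. The matrix $I-(I-A)P$ is invertible for every feasible $\alpha$. Indeed, a vector $v$ in its kernel has $v_0=0$, and hence $\|v\|_\infty\le(1-c)\|v\|_\infty$. So the theorem also holds when $f(\alpha)$ is defined as $\mathbf 1^T[I-(I-A)P]^{-1}As$.

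Both directions of the proof are valid for every $c\in(0,1)$. If $H$ is $d$-regular, then $c=\frac1n$ makes $P$ symmetric, as it is in [5][6]. The choice $c=\frac1{d+1}$ gives exactly the warm-up matrix of [6], which is the random-walk matrix of an unweighted undirected graph. Vertex cover is known to be NP-hard on 3-regular graphs (see [6, Fact 3.1]), so the theorem holds under either of these restrictions on $P$.

## 4 Hardness of Approximation

This section is not needed for Theorem 3.3. It uses identity (2) to turn a nearly optimal resistance vector into a nearly minimum vertex cover. The starting point is the following known result. Boyd et al. [10] use the same source of hardness for a discrete targeting problem in a harmonic opinion model.

**Lemma 4.1** (Alimonti and Kann [11]). *Minimum vertex cover is APX-complete on graphs of maximum degree at most 3. In particular, there is a constant $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm approximates it on these graphs within a factor $1+\gamma$.*

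The next lemma is the standard rounding argument behind the continuous formulations of the independent set problem; see Abello et al. [12].

**Lemma 4.2** (Rounding). *Given $H=([n],E)$ and rational numbers $\alpha_1,\dots,\alpha_n\in[0,1]$, one can find in polynomial time a vertex cover of size at most*

$$g(\alpha):=\sum_{i\in[n]}\alpha_i+\sum_{\{i,j\}\in E}(1-\alpha_i)(1-\alpha_j).$$

*Proof.* The function $g$ is affine in each coordinate. Hence the coordinates can be moved to 0 or 1, one at a time, without increasing $g$. At the resulting point, $g$ counts the vertices of value 1 plus the edges that they leave uncovered. Take these vertices together with one endpoint of each uncovered edge. ∎

Combining the two lemmas with (2) gives the following theorem.

**Theorem 4.3.** *There is a constant $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm for the L1-budgeted Opinion Susceptibility Problem always returns a feasible vector whose value is at most $1+\varepsilon$ times the minimum.*

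*Proof.* Let $\varepsilon:=\gamma/15$, and suppose that such an algorithm exists. Let $H$ have maximum degree at most 3 and no isolated vertex, and let $\tau\ge1$ be the size of its minimum vertex cover. For each $b\in[n]$, run the algorithm on the instance of Definition 3.1 with $c=\frac12$, and round the output by Lemma 4.2. Return the smallest cover obtained.

Consider the output $\alpha$ for $b=\tau$. By the forward direction of Theorem 3.3, the minimum is at most $\theta$, so $f(\alpha)-\theta\le\varepsilon\theta$. Each edge occurs twice in the double sum of (2), where $P_{ij}\ge\frac16$ and $z_j\ge\frac12(1-\alpha_j)$. Hence

$$\frac16\sum_{\{i,j\}\in E}(1-\alpha_i)(1-\alpha_j)\le f(\alpha)-\theta\le\varepsilon\theta.$$

Every vertex outside a minimum cover has a neighbour in that cover, so $n-\tau\le3\tau$. This gives $\theta\le1+\frac32\tau\le\frac52\tau$. The returned cover therefore has size at most

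$$g(\alpha)\le\tau+6\varepsilon\theta\le(1+15\varepsilon)\tau=(1+\gamma)\tau.$$

By Lemma 4.1, P = NP. ∎

## 5 Conclusion

The NP-hardness theorem of [5][6] follows from adding up the equilibrium equations of a graph with one stubborn agent attached. The resulting identity shows that any solution meeting the threshold contains a vertex cover, so no derivatives, perturbation bounds or description of the optimal solutions are required. The argument also gives strong NP-hardness and, unless P = NP, excludes a polynomial-time approximation scheme. It does not decide whether the problem can be approximated within some larger constant factor.
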